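# Optimal Range Estimation for Multivariate Densities via Cross-Sketching

Claude

*Autonomous unpublished manuscript*

**Abstract.** The range of a density $A^*(x,y)$, spanned by its leading singular functions in $x$, is the basic object of low-rank density estimation. For finite-rank densities with singular values of constant order, the Variance-Reduced Sketching method of Peng, Khoo and Wang estimates it at a rate that does not depend on the dimension of $y$. We ask how far this phenomenon extends. For $\alpha$-smooth densities with $x\in[0,1]^{d_1}$ and $y\in[0,1]^{d_2}$, we determine the minimax risk, up to constants, as a function of the sample size $N$, the last retained singular value $\sigma$, and the first discarded singular value $\tau\le\sigma/2$. Consistent estimation is possible exactly when $N\sigma^{2+(d_1+d_2)/(2\alpha)}\to\infty$. When $\sigma$ and $\tau$ are constants, the $d_1$-dimensional rate is attainable exactly when $d_2\le4\alpha+3d_1$. One polynomial-time estimator is optimal in all regimes without knowing $\sigma$ or $\tau$. We also find the minimax risk under approximate Tucker structure, and give a density estimator that needs no singular gap.

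***Keywords—*** Range estimation, singular functions, sketching, minimax rates, curse of dimensionality

## 1 Introduction

Low-rank structure appears in mixture models, additive models and mean-field approximations, and it is one of the main tools for estimating a density of many variables. Spectral methods use it in two steps. They first estimate a small space of functions for each variable, and then project the data onto the product of these spaces. The spaces also have a meaning of their own. In a mixture $\sum_i\pi_if_i(x)g_i(y)$ with linearly independent $g_i$, the space for $x$ is the span of the components $f_i$.

Peng, Khoo and Wang (2024) call this space the *range* of the density and estimate it by Variance-Reduced Sketching (VRS). Suppose that $A^*(x,y)$ is $\alpha$-smooth and has finite rank, with smallest nonzero singular value $\sigma$. For $d_2\ge d_1$ and $N\gtrsim\sigma^{-2-d_2/\alpha}$, they bound the error of the estimated projection, up to a logarithm, by
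$$
\sigma^{-1}N^{-\alpha/(2\alpha+d_1)}+\big(N\sigma^{2+d_2/\alpha}\big)^{-1/2}. \tag{1}
$$
For fixed $\sigma$, the dimension $d_2$ disappears from the rate. To treat densities of infinite rank, with $d_1=1$, they require the first discarded singular value to be at most $\sigma N^{-\alpha/(2\alpha+1)}$.

In this paper we ask when the range is free of the dimension of $y$, and what $y$ costs when it is not.

### 1.1 Cross-sketching

Let $d=d_1+d_2$ with $d_2\ge d_1$, and set
$$
\rho=N^{-\frac{\alpha}{2\alpha+d_1}},\qquad \delta=N^{-\frac{2\alpha}{4\alpha+d}},\qquad \kappa=\frac{2\alpha+d_2}{2\alpha+d_1}. \tag{2}
$$
These satisfy $\delta^{1+\kappa}=\rho^2$ and $\rho\le\delta\le\rho^{1/\kappa}$. Consider the densities whose $r$-th singular value is at least $\sigma$ and whose $(r+1)$-th is at most $\tau\le\sigma/2$. We prove that the minimax risk for the leading $r$-dimensional range has order $1\wedge\psi_N(\sigma,\tau)$, where
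$$
\boxed{\;\psi_N(\sigma,\tau)=\frac{\rho}{\sigma}+\Big(\frac{\delta}{\sigma}\Big)^{1+\kappa}+\Big(\frac{\delta}{\sigma}\Big)^{2}\Big(1\wedge\frac{\tau}{\delta}\Big)^{1-1/\kappa}.\;} \tag{3}
$$
The first term is the cost of estimating a function of $x$. The second is the cost of a weak signal that oscillates in $y$. The third is the cost of the discarded singular values.

The estimator, which we call *cross-sketching*, has two ingredients. First, it multiplies sketches from independent halves of the sample. This recovers information about the range from frequencies in $y$ at which the density itself cannot be estimated. Second, it lowers the resolution in $x$ as the frequency in $y$ rises, so that the retained moments form a staircase.

### 1.2 Related literature

Low-rank density estimation is studied by Vandermeulen and Ledent (2021) and Chhor, Klopp and Tsybakov (2024), among others. Xu et al. (2025) extend the sketching approach to point processes and prove minimax bounds for the intensity. With univariate blocks, their tensor estimator requires $d<2\alpha+2$ and a singular gap. Their matrix estimator needs no gap and attains the rate of dimension $\lceil d/2\rceil$, up to a logarithm. These minimax results concern the whole function, whereas our main target is its range.

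For finite matrices of exact low rank, Cai and Zhang (2018) found different optimal rates for the left and right singular subspaces; see also Cai et al. (2021). The case $\tau=0$ of (3) is the nonparametric counterpart of their rate. Estimating the Gram matrix without bias and then refining by a power step is the approach of Xia, Yuan and Zhang (2021) to tensor completion, and we follow it in Section 3. The third term of (3) comes from the interaction of smoothness with the discarded singular values, which those models do not contain.

The quantity $\delta^2$ is the classical rate for quadratic functionals of a rough density (Bickel and Ritov, 1988; Birgé and Massart, 1995). Related elbows for function-valued targets occur in treatment effect estimation (Kennedy et al., 2024), and Chaubet and Divol (2025) use U-statistics in the spectral estimation of weighted Laplacians. Hyperbolic truncation of U-statistics appears in Robins et al. (2008). Our lower bound combines Assouad's lemma with mixtures of the type used by Robins et al. (2009). Our selection rule is that of Lepski (1990).

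### 1.3 Organization

Section 2 presents the range estimator and its optimality. Section 3 treats densities that are close to a low-rank tensor. Section 4 gives examples, and Section 5 concludes. All theorems are proved in the appendices.

### 1.4 Notations

Fix $\alpha\in\mathbb N$ and $L\ge2$. Let $\mathcal D$ be the set of densities $A$ on $[0,1]^d$ with $\|A\|_{W_2^\alpha}\le L$ and $\|A\|_\infty\le L$. Here $W_2^\alpha$ is the Sobolev space defined by the derivatives of total order at most $\alpha$. We observe $N\ge12$ independent draws from $A^*\in\mathcal D$. Sizes of subsamples are rounded down.

The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\alpha,d,L,r$ and may change between lines. We write $a\wedge b=\min(a,b)$ and set $0^0=1$. All projections are orthogonal.

### 1.5 Background: operators and piecewise polynomials

We identify $B(x,y)$ with the operator $g\mapsto\int B(\cdot,y)g(y)\,dy$. Its adjoint is $B^\top$ and its operator norm is $\|B\|_{\rm op}$. Its Hilbert–Schmidt norm is the $\mathbf L_2$ norm $\|B\|_2$, and its singular values are $\sigma_1(B)\ge\sigma_2(B)\ge\cdots$.

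Let $\mathcal P_r(B)$ project onto the leading $r$ singular functions of $B$ in $x$. For a compact self-adjoint $G$, let $\mathcal E_r(G)$ project onto eigenfunctions of its $r$ largest eigenvalues $\lambda_1(G)\ge\dots\ge\lambda_r(G)$. Ties are broken arbitrarily.

Divide $[0,1]^{d_1}$ into $m^{d_1}$ equal cubes. Let $\mathcal M_m$ consist of the functions that, on each cube, are polynomials of degree less than $\alpha$ in each variable. Define $\mathcal S_\ell$ on $[0,1]^{d_2}$ in the same way, with $\ell^{d_2}$ cubes. The Bramble–Hilbert lemma (Brenner and Scott, 2008, Chapter 4) and Fubini's theorem give, for $A\in\mathcal D$,
$$
\|(I-P_{\mathcal M_m})A\|_2\le Cm^{-\alpha},\qquad \|A(I-P_{\mathcal S_\ell})\|_2\le C\ell^{-\alpha}. \tag{4}
$$
Each of $\mathcal M_m$, $\mathcal S_\ell$ and $\mathcal S_{2\ell}\ominus\mathcal S_\ell$ has an orthonormal basis $\{f_i\}$ obtained by rescaling a fixed finite family to the cubes. Such a basis satisfies
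$$
\Big\|\sum_i|f_i|\Big\|_\infty\le C\sqrt{\text{dimension of the space}}. \tag{5}
$$
The *sketch* of a sample $Z_1,\dots,Z_n$ in a finite-dimensional space with orthonormal basis $\{f_i\}$ is the function $\sum_i\{n^{-1}\sum_af_i(Z_a)\}f_i$. It is unbiased for the projection of $A^*$ onto the space, and each coefficient has variance at most $L/n$.

## 2 Range estimation by cross-sketching

### 2.1 Ranges and singular gaps

For $\sigma>0$ and $0\le\tau\le\sigma/2$, define
$$
\mathcal F(\sigma,\tau)=\{A\in\mathcal D:\ \sigma_r(A)\ge\sigma,\ \sigma_{r+1}(A)\le\tau\}.
$$
Our target is $\mathcal P_r(A^*)$. When $\tau=0$, it is the projection onto the whole range.

We assume $d_2\ge d_1$. If $d_2<d_1$, appending independent uniform coordinates to $y$ gives $d_2=d_1$ without changing the target, and Theorem 1 then bounds the risk by $C\rho/\sigma$.

### 2.2 The cross-sketching algorithm

For $k\ge0$, set
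$$
\ell_k=2^k\lceil N^{1/(2\alpha+d_2)}\rceil,\qquad h_k=\ell_k^{-\alpha},\qquad t_k=\rho^2h_k^{-\kappa},\qquad m_k=\lceil t_k^{-1/\alpha}\rceil .
$$
Let $K$ be the first index with $h_K\le\delta$. The numbers $t_k$ and $h_k$ are the orders of the approximation errors in $x$ and $y$. For $k\le K$, the resolutions follow the curve $m_k^{2\alpha+d_1}\ell_k^{2\alpha+d_2}\asymp N^2$.

The frequency bands in $y$ are $\mathcal W_0=\mathcal S_{\ell_0}$ and $\mathcal W_k=\mathcal S_{\ell_k}\ominus\mathcal S_{\ell_{k-1}}$. To decide how many bands to use, we compare the resulting estimators at the scale
$$
\gamma_k(s)=\rho/s+t_kh_k/s^2 .
$$

> **Algorithm 1** (Range estimation via cross-sketching)
>
> **INPUT:** Data, rank $r$, constant $C_0$.
>
> 1. *Sketching stage.* Split the data into two halves. For $0\le k\le K$, compute their sketches $\widehat B_k^{(1)},\widehat B_k^{(2)}$ in $\mathcal M_{m_k}\otimes\mathcal W_k$.
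> 2. *Crossing stage.* Set
> $$\widehat H_k=\tfrac12\big(\widehat B_k^{(1)}\widehat B_k^{(2)\top}+\widehat B_k^{(2)}\widehat B_k^{(1)\top}\big),\qquad \widehat G_k=\sum_{i\le k}\widehat H_i,\qquad \widehat P_k=\mathcal E_r(\widehat G_k).$$
> 3. *Selection stage.* Set $\widehat\sigma^2=\max\{\lambda_r(\widehat G_K),\delta^2\}$. Let $\widehat k$ be the smallest $k$ such that $\|\widehat P_k-\widehat P_i\|_{\rm op}\le C_0\gamma_i(\widehat\sigma)$ for all $k\le i\le K$.
>
> **OUTPUT:** $\widehat P=\widehat P_{\widehat k}$.

There are $O(\log N)$ bands, each with $O(N^2)$ coefficients. The running time is therefore polynomial in $N$, with an exponent independent of $d$.

**Theorem 1.** *Let $C_0$ be a sufficiently large constant. For all $\sigma>0$ and $0\le\tau\le\sigma/2$, the output of Algorithm 1 satisfies*
$$
\sup_{A^*\in\mathcal F(\sigma,\tau)}\mathbb E\|\widehat P-\mathcal P_r(A^*)\|_2\le C\{1\wedge\psi_N(\sigma,\tau)\}.
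$$

**Theorem 2.** *Let $r\ge2$. There are constants $c_0,c>0$ such that, for all $0<\sigma\le c_0$ and $0\le\tau\le\sigma/2$,*
$$
\inf_{\widetilde P}\sup_{A^*\in\mathcal F(\sigma,\tau)}\mathbb E\|\widetilde P-\mathcal P_r(A^*)\|_2\ge c\{1\wedge\psi_N(\sigma,\tau)\},
$$
*where the infimum is over all estimators.*

The proofs are in Appendices A and B. Every density on the unit cube has $\sigma_1\ge1$, so a weak signal requires $r\ge2$. Comparing the three terms of (3) gives the following answers to our question.

**Corollary 1.** *Let $N\to\infty$, with $\sigma$ and $\tau$ as in Theorem 2.*

**(a)** *The minimax risk tends to zero if and only if $N\sigma^{2+d/(2\alpha)}\to\infty$.*

**(b)** *In that case, it has order $\rho/\sigma$ if and only if*
$$
N\gtrsim\sigma^{-2-d_2/\alpha}\qquad\text{and}\qquad(\tau\wedge\delta)^{\kappa-1}\lesssim\sigma^\kappa\rho^{\kappa-2}.
$$

**(c)** *Let $\sigma\asymp1$. If $d_2\le4\alpha+3d_1$, the minimax risk has order $\rho$ for every $\tau$. If $d_2>4\alpha+3d_1$, it has order $\rho$ if and only if*
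$$
\tau\lesssim\rho^{(d_2-2d_1-2\alpha)/(d_2-d_1)}, \tag{6}
$$
*and it has order $N^{-4\alpha/(4\alpha+d)}$ whenever $\tau\gtrsim\delta$.*

Thus the sample size condition of VRS is necessary for the rate $\rho/\sigma$. It is stronger than what consistency needs when $d_2>d_1$. Wherever it holds, the second term of (1) can be removed.

For $d_1=1$ and $\sigma\asymp1$, the condition $\tau\le\sigma/2$ suffices for the univariate rate up to $d=4\alpha+4$. Beyond that dimension, $\tau$ must be polynomially small. The exponent in (6) increases to one as $d\to\infty$. On a single unfolding, the gap condition of VRS is therefore the limiting form of a necessary condition.

## 3 Density estimation by cross-sketching

We now write $A^*=A^*(z_1,\dots,z_d)$ with $d\ge2$, and take $d_1=1$ in (2). For a function $A$, let $A_j$ be its unfolding with $x=z_j$ and $y=(z_i)_{i\ne j}$. For given ranks $r_1,\dots,r_d$, define
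$$
\xi(A)=\inf\{\|A-B\|_2:\ \operatorname{rank}(B_j)\le r_j\text{ for all }j\},\qquad \sigma_{\min}(A)=\min_j\sigma_{r_j}(A_j).
$$
Put $R=\prod_jr_j$ and $\bar r=\max_jr_j$. Algorithm 2 keeps the three stages of VRS and uses cross-sketching in the first.

> **Algorithm 2** (Density estimation via cross-sketching)
>
> **INPUT:** Data split into three equal parts, ranks $r_1,\dots,r_d$, and $m=\lceil(N/R)^{1/(2\alpha+1)}\rceil$.
>
> 1. For each $j$, compute $\widehat G_K$ from the first part with $x=z_j$, and set $U_j=\mathcal E_{r_j}(\widehat G_K)$.
> 2. For each $j$, set $U_{-j}=\bigotimes_{i\ne j}U_i$. Compute the sketch $\widehat B_j$ of the second part in $\mathcal M_m\otimes\operatorname{Range}(U_{-j})$, and set $V_j=\mathcal P_{r_j}(\widehat B_j)$.
> 3. Compute the sketch $\widetilde A$ of the third part in $\bigotimes_j\operatorname{Range}(V_j)$.
>
> **OUTPUT:** $\widetilde A$.

**Theorem 3.** *Let $A^*\in\mathcal D$ and $R\le N$. With constants $C,C_*$ that do not depend on the ranks,*
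$$
\big(\mathbb E\|\widetilde A-A^*\|_2^2\big)^{1/2}\le C\Big[\Big(\frac RN\Big)^{\frac{\alpha}{2\alpha+1}}+\xi(A^*)+\sqrt{\bar r}\,\delta\;\mathbf 1\big\{\sigma_{\min}(A^*)<C_*\sqrt{\bar r}\,\delta\big\}\Big].
$$

The proof is in Appendix C. For bounded ranks, the error is $O(\rho+\xi(A^*))$ as soon as $N\ge C\sigma_{\min}^{-2-d/(2\alpha)}$. Theorem 3 of Peng, Khoo and Wang (2024) gives this error under $N/\log N\ge C\sigma_{\min}^{-2-(d-1)/\alpha}$ and their gap condition on every unfolding. The density therefore needs no gap, even in dimensions where the range does.

Tensor structure also restricts the dependence on $y$, which makes the range easier to estimate. To measure the gain, take $r_1=\dots=r_d=r$ and define
$$
\mathcal T(\sigma,\xi)=\{A\in\mathcal D:\ \sigma_{\min}(A)\ge\sigma,\ \xi(A)\le\xi\}.
$$

**Theorem 4.** *For $r\ge2$, $0<\sigma\le c_0$ and $0\le\xi\le\sigma/2$,*
$$
\inf_{\widetilde P}\sup_{A^*\in\mathcal T(\sigma,\xi)}\mathbb E\|\widetilde P-\mathcal P_r(A_1^*)\|_2\asymp1\wedge\Big\{\frac\rho\sigma+\frac{(\xi\wedge\delta)^2}{\sigma^2}\Big\}.
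$$
*If $\sigma\ge C\delta$, this rate is attained in polynomial time.*

The proof is in Appendix D. For $\sigma\asymp1$, the univariate rate is attainable if and only if $d\le4\alpha+4$ or $\xi\lesssim\sqrt\rho$. For $\sigma<C\delta$, our estimator uses exhaustive search. The threshold $\delta$ corresponds to the computational threshold for tensor SVD (Zhang and Xia, 2018), but we do not prove a hardness result here.

## 4 Examples

**Example 1** (A hidden interaction). Let $u,w$ be orthonormal functions of $x$ and let $v,\zeta$ be orthonormal functions of $y$, all bounded and with integral zero. For small $t\le h\le\sigma/2$, consider
$$
A=1+\sigma\,u\otimes v+(hu+tw)\otimes\zeta .
$$
The last term creates a third singular value of order $t$. It also turns the second singular function from $u$ towards $w$, by an angle of order $ht/\sigma^2$. If $w$ and $\zeta$ oscillate as fast as smoothness allows, the data cannot reveal $w$ when $th^\kappa\le c\rho^2$. This is the curve followed by the staircase in Algorithm 1.

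**Example 2** (Ten variables). Let $\alpha=1$, $d_1=1$ and $d_2=9$. Theorems 1 and 2 give the following rates.

| $\sigma$ | $\tau$ | Minimax risk |
|---|---|---|
| $\lesssim N^{-1/7}$ | any | $1$ |
| between $N^{-1/7}$ and $N^{-1/11}$ | $0$ | $N^{-2/3}\sigma^{-14/3}$ |
| $\gtrsim N^{-1/11}$ | $0$ | $N^{-1/3}\sigma^{-1}$ |
| $\asymp1$ | $\lesssim N^{-5/24}$ | $N^{-1/3}$ |
| $\asymp1$ | between $N^{-5/24}$ and $N^{-1/7}$ | $N^{-2/11}\tau^{8/11}$ |
| $\asymp1$ | $\gtrsim N^{-1/7}$ | $N^{-2/7}$ |

At $\sigma\asymp N^{-1/11}$ and $\tau=0$, the bound (1) has order one, while the minimax risk has order $N^{-8/33}$.

## 5 Conclusion

We have found the minimax rate for the range of a smooth density, both for a single unfolding and under approximate Tucker structure. The remaining variables affect this rate through weak retained singular values and through the discarded ones. Cross-sketching adapts to both effects in the single-unfolding problem. Our minimax results take the smoothness as known, the rank as fixed, and $\tau\le\sigma/2$. Unknown smoothness, growing ranks and nearly tied singular values remain open.

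## A Proofs related to Theorem 1

In the appendices we write $A=A^*$, $Q_k=P_{\mathcal S_{\ell_k}}$ and $\Delta_k=P_{\mathcal W_k}$. For $k\le K$, the definitions give
$$
\rho\le t_0\le C\rho,\qquad \delta\le t_K\le C\delta,\qquad 2^{-\alpha}\delta\le h_k\le\rho^{1/\kappa},\qquad t_k\le Ch_k, \tag{7}
$$
$$
t_kh_k=\rho^2h_k^{1-\kappa}=\delta^2(t_k/\delta)^{1-1/\kappa}. \tag{8}
$$
If $\kappa>1$, both $t_k$ and $t_kh_k$ increase geometrically. If $\kappa=1$, then $K=0$.

*Proof of Theorem 1.* By the monotonicity of $\psi_N$, we may take $\sigma=\sigma_r(A)$ and $\tau=\sigma_{r+1}(A)$. Write $P=\mathcal P_r(A)$. Since $\|\widehat P-P\|_2\le\sqrt{2r}\|\widehat P-P\|_{\rm op}\le\sqrt{2r}$, it suffices to bound the expected operator norm by $C\psi_N$.

Fix a large constant $C_1$. If $\sigma<C_1\delta$, then $\psi_N\ge c$ and the claim is trivial. Assume $\sigma\ge C_1\delta$ and work on the event of Lemma 1. Its complement contributes at most $CN^{-2}\le C\rho/\sigma$, because $\sigma\le L$.

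**Step 1.** Let $j$ be the first index with $h_j\le\sigma/C_1$. Let $k^*$ be the first index $k\ge j$ with $t_k\ge\tau\wedge\delta$. Both are at most $K$.

Fix $k\ge k^*$. Then $\tau\wedge h_k\le t_k$, since either $t_k\ge\tau$, or $t_k\ge\delta$ and hence $h_k\le\delta$. By (4), $\|A(I-Q_k)\|_{\rm op}\le Ch_k\le\sigma/16$. Lemmas 1 and 6 therefore give
$$
\|\widehat P_k-P\|_{\rm op}\le C\big(t_j/\sigma+t_kh_k/\sigma^2\big).
$$
If $j=0$, then $t_j\le C\rho$. If $j\ge1$, then $h_j\ge c\sigma$, so $t_j/\sigma\le Ct_jh_j/\sigma^2\le Ct_kh_k/\sigma^2$. Hence, for a constant $C_2$ independent of $C_0$,
$$
\|\widehat P_k-P\|_{\rm op}\le C_2\gamma_k(\sigma)\qquad\text{for }k^*\le k\le K. \tag{9}
$$

**Step 2.** We show that $\gamma_{k^*}(\sigma)\le C\psi_N$. At least one of the following cases occurs.

- If $k^*=0$, then $h_0\le\sigma$, so $t_0h_0/\sigma^2\le C\rho/\sigma$.
- If $k^*\ge1$ and $h_{k^*-1}>\sigma/C_1$, then (8) gives $t_{k^*}h_{k^*}/\sigma^2\le C(\delta/\sigma)^{1+\kappa}$.
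- If $k^*\ge1$ and $t_{k^*-1}<\tau\wedge\delta$, then (8) bounds $t_{k^*}h_{k^*}/\sigma^2$ by $C$ times the third term of (3).

**Step 3.** For $C_1$ large, (10) and Weyl's inequality give $\sigma/2\le\widehat\sigma\le2\sigma$. Take $C_0\ge8C_2$. For $i\ge k^*$, (9) implies
$$
\|\widehat P_{k^*}-\widehat P_i\|_{\rm op}\le2C_2\gamma_i(\sigma)\le C_0\gamma_i(\widehat\sigma).
$$
Thus $\widehat k\le k^*$. The definition of $\widehat k$ now yields
$$
\|\widehat P-P\|_{\rm op}\le C_0\gamma_{k^*}(\widehat\sigma)+C_2\gamma_{k^*}(\sigma)\le C\psi_N.\qquad\square
$$

**Lemma 1.** *Let $A\in\mathcal D$. With probability at least $1-CN^{-2}$, for all $0\le j\le k\le K$ there are operators $F,W$ such that*
$$
\widehat G_k=(AQ_k+F)(AQ_k+F)^\top+W,\qquad\|F\|_{\rm op}\le Ct_j,\qquad\|W\|_{\rm op}\le Ct_kh_k.
$$
*On the same event, there are $F',W'$ such that*
$$
\widehat G_K=(A+F')(A+F')^\top+W',\qquad\|F'\|_{\rm op}\le C\delta,\qquad\|W'\|_{\rm op}\le C\delta^2. \tag{10}
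$$
*The constants do not depend on $r$.*

*Proof.* Take $F_i,W_i$ from Lemma 4 and set $F=\sum_{i\le j}F_i$. The bands are orthogonal and $F_i=F_i\Delta_i$, so the first identity holds with
$$
W=\sum_{i\le k}W_i+\sum_{j<i\le k}\big(A\Delta_iF_i^\top+F_i\Delta_iA^\top+F_iF_i^\top\big).
$$
For $i\ge1$, (4) gives $\|A\Delta_i\|_{\rm op}\le Ch_i$. Each summand of $W$ therefore has norm at most $Ct_ih_i$. Summing geometric series proves the bounds on $F$ and $W$. For (10), take $j=k=K$ and $F'=F-A(I-Q_K)$. $\square$

## B Proofs related to Theorem 2

Fix orthonormal functions $g_1,\dots,g_{r-1}\in C_c^\infty(1/2,1)$ and a nonzero $b\in C_c^\infty(0,1)$, all with integral zero. Set $u_i=g_i^{\otimes d_1}$ and $v_i=g_i^{\otimes d_2}$. For $0<t\le h\le\sigma\le c_0$, put
$$
m=\lfloor(c_0/t)^{1/\alpha}\rfloor,\qquad \ell=\lfloor(c_0/h)^{1/\alpha}\rfloor,\qquad p=m^{d_1},\qquad q=\ell^{d_2}.
$$
Divide $[0,1/2]^{d_1}$ into $p$ equal cubes. On the $i$-th cube, place a rescaled copy $a_i$ of $b^{\otimes d_1}$ with $\|a_i\|_2^2=1/p$. Likewise divide $[0,1/2]^{d_2}$ into cubes $J_1,\dots,J_q$, carrying copies $b_j$ of $b^{\otimes d_2}$ with $\|b_j\|_2^2=1/q$.

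For $\theta\in\{\pm1\}^p$, $\omega\in\{\pm1\}^q$ and $s\in\{0,\sigma\}$, define $w_\theta=\sum_i\theta_ia_i$, $\zeta_\omega=\sum_j\omega_jb_j$ and
$$
A_{\theta,\omega}=1+\sigma\sum_{i=2}^{r-1}u_i\otimes v_i+s\,u_1\otimes v_1+(hu_1+tw_\theta)\otimes\zeta_\omega. \tag{11}
$$
Since $\ell\le m$, we have
$$
\|A_{\theta,\omega}-1\|_{W_2^\alpha}\le C(\sigma+h\ell^\alpha+tm^\alpha)\le Cc_0,\qquad\|A_{\theta,\omega}-1\|_\infty\le Cc_0,
$$
with $C$ independent of $c_0$. Fix $c_0<1$ so that both bounds are at most $1/2$. Then $A_{\theta,\omega}\in\mathcal D$.

*Proof of Theorem 2.* **Step 1.** Apply Lemma 2 with $s=0$, $h=\sigma$ and $t=\sigma\wedge\{c_1\max(\rho,\rho^2\sigma^{-\kappa})\}$. The family lies in $\mathcal F(\sigma,0)$. The minimax risk is therefore at least
$$
\frac{t}{12\sigma}\ge c\Big[1\wedge\Big\{\frac\rho\sigma+\Big(\frac\delta\sigma\Big)^{1+\kappa}\Big\}\Big].
$$

**Step 2.** If $\tau=0$, the third term of (3) is at most the second. Otherwise, put $t_*=\tau\wedge\delta$ and $h=(\rho^2/t_*)^{1/\kappa}\ge\delta$. The third term equals
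$$
t_*h/\sigma^2=\rho^2h^{1-\kappa}/\sigma^2.
$$
If $h>\sigma$, this is again at most the second term. If $h\le\sigma$, apply Lemma 2 with $s=\sigma$ and $t=c_1t_*$. The family lies in $\mathcal F(\sigma,\tau)$, and the risk is at least $c_1t_*h/(12\sigma^2)$. $\square$

**Lemma 2.** *Suppose that either $s=0$ and $h=\sigma$, or $s=\sigma$ and $t\le\sigma/2$. Then $A_{\theta,\omega}\in\mathcal F(\sigma,st/\sigma)$. There is a constant $c_1\in(0,1)$ such that, if $t\le c_1\max(\rho,\rho^2h^{-\kappa})$, every estimator has risk at least $ht/(12\sigma^2)$ at some $A_{\theta,\omega}$. If $t\le c_1\rho$, the same holds with $\omega$ fixed at $(1,\dots,1)$.*

*Proof.* **Step 1.** The systems $\{1,u_i,w_\theta\}$ and $\{1,v_i,\zeta_\omega\}$ are orthonormal. Hence the nonzero singular values of (11) are $1$, then $r-2$ copies of $\sigma$, and those of
$$
M=\begin{pmatrix}s&h\\0&t\end{pmatrix}.
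$$
We have $\sigma_1(M)\ge\max(s,h)=\sigma$ and $\sigma_2(M)=st/\sigma_1(M)\le st/\sigma$. This proves the first claim.

Let $(\cos\varphi,\sin\varphi)$ be the leading eigenvector of $MM^\top$, and put $\mu=\cos\varphi\sin\varphi$. The off-diagonal entry $ht$ of $MM^\top$ equals $\mu$ times the difference of its eigenvalues. The trace is at most $3\sigma^2$, so $\mu\ge ht/(3\sigma^2)$.

**Step 2.** The functions $u_1\otimes\sqrt p\,a_i$ are orthonormal, and the coefficients of $\mathcal P_r(A_{\theta,\omega})$ on them are $\mu\theta_i/\sqrt p$. Given an estimator $\widetilde P$, let $\widetilde\theta_i\in\{\pm1\}$ be the sign of its corresponding coefficient. Let $D=p^{-1}\#\{i:\widetilde\theta_i\ne\theta_i\}$. By Bessel's inequality,
$$
\|\widetilde P-\mathcal P_r(A_{\theta,\omega})\|_2\ge\mu\sqrt D\ge\mu D.
$$

**Step 3.** Let $\mathbb P_\theta$ be the law of the sample when $\omega$ is drawn once, uniformly at random. Since $p\asymp t^{-d_1/\alpha}$ and $q\asymp h^{-d_2/\alpha}$, the bound in Lemma 3 is at most
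$$
C\min\{t/\rho,\ th^\kappa/\rho^2\}^{2+d_1/\alpha}.
$$
For $c_1$ small, this is at most $1/4$. Laws whose indices differ in one sign are then within total variation distance $1/2$.

As in Assouad's lemma (Tsybakov, 2009, Chapter 2), each $\widetilde\theta_i$ is therefore wrong with probability at least $1/4$ when $\theta$ is uniform. The average risk is at least $\mu/4$. For fixed $\omega$, use the last assertion of Lemma 3 in the same way. $\square$

**Lemma 3.** *Let $\mathsf H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. If $\theta$ and $\theta'$ differ in one coordinate, then*
$$
\mathsf H^2(\mathbb P_\theta,\mathbb P_{\theta'})\le C\,\frac{Nt^2}{p}\Big(1\wedge\frac{Nh^2}{q}\Big).
$$
*The bound $CNt^2/p$ also holds for the laws of the sample at each fixed $\omega$.*

*Proof.* **Step 1.** The densities are at least $1/2$, and $\|A_{\theta,\omega}-A_{\theta',\omega}\|_2^2=4t^2/p$. Subadditivity of $\mathsf H^2$ over products gives the bound for fixed $\omega$. Joint convexity extends it to the mixtures. It remains to treat the case $Nh^2\le q$.

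**Step 2.** On the slab $[0,1]^{d_1}\times J_j$, the density equals $1+\omega_jf_\theta$, where $f_\theta=(hu_1+tw_\theta)\otimes b_j$. Each slab has probability $\pi=2^{-d_2}/q$. Outside the slabs, the density does not depend on $(\theta,\omega)$.

Condition on which slab, if any, contains each observation. These labels are independent of $\omega$ and have the same law for all $\theta$. Given the labels, the slabs are independent. Let $\nu$ be the uniform distribution on a slab containing $n$ observations. Their density with respect to $\nu^{\otimes n}$ is
$$
\Lambda_\theta=\frac12\prod_{a=1}^n\{1+f_\theta(Z_a)\}+\frac12\prod_{a=1}^n\{1-f_\theta(Z_a)\}.
$$
Since $\|f_\theta\|_\infty\le(Ch)\wedge\frac12$, the arithmetic–geometric mean inequality gives $\Lambda_\theta\ge e^{-Cnh^2}$.

**Step 3.** Put $G_n(x)=\{(1+x)^n+(1-x)^n\}/2$, so that $\int\Lambda_\theta\Lambda_{\theta'}\,d\nu^{\otimes n}=G_n(\int f_\theta f_{\theta'}\,d\nu)$. We have
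$$
\int f_\theta^2\,d\nu=\int f_{\theta'}^2\,d\nu=x_0,\qquad\int f_\theta f_{\theta'}\,d\nu=x_0-x_1,
$$
where $x_0=2^{d_2}(h^2+t^2)$ and $x_1=2^{d_2+2}t^2/p$.

The function $G_n$ is convex and $G_n'(0)=0$. On $[0,x_0]$ it satisfies $G_n''\le n(n-1)(1+x_0)^n$. Hence
$$
\int(\Lambda_\theta-\Lambda_{\theta'})^2\,d\nu^{\otimes n}=2\{G_n(x_0)-G_n(x_0-x_1)\}\le2x_1x_0\,n(n-1)(1+x_0)^n.
$$
Together with Step 2, this gives
$$
\mathsf H^2(\Lambda_\theta,\Lambda_{\theta'})\le C\,n(n-1)\,e^{Cnh^2}\,h^2t^2/p .
$$

**Step 4.** The count $n$ is binomial with parameters $N,\pi$. For $x=e^{Ch^2}$,
$$
\mathbb E\{n(n-1)x^n\}\le(N\pi x)^2e^{N\pi(x-1)}\le C(N/q)^2,
$$
because $Nh^2\le q$. Summing over the $q$ slabs and averaging over the labels gives the bound $CN^2h^2t^2/(pq)$. $\square$

## C Proof of Theorem 3

Write $\xi=\xi(A)$ and $\bar\delta=\sqrt{\bar r}\,\delta$. By the Eckart–Young theorem, $\|(I-\mathcal P_{r_j}(A_j))A_j\|_2\le\xi$ for every $j$. No constant in this proof depends on the ranks.

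**Step 1.** By (10) and Lemma 7(a), with probability at least $1-CN^{-2}$ we have $\|(I-U_j)A_j\|_2\le C(\xi+\bar\delta)$ for all $j$. Telescoping over the variables gives, on this event,
$$
\|A_j(I-U_{-j})\|_2\le\sum_{i\ne j}\|(I-U_i)A_i\|_2\le\beta:=C_3(\xi+\bar\delta).
$$
Set $C_*=4C_3$.

**Step 2.** Let $e_j=\|\widehat B_j-A_jU_{-j}\|_2$ and $D_j=\|(I-V_j)A_j\|_2$. Conditioning on the first part of the data and using (4), we obtain
$$
\mathbb Ee_j^2\le C(m^{-2\alpha}+mR/N)\le C(R/N)^{2\alpha/(2\alpha+1)}. \tag{12}
$$
Lemma 7(b) gives
$$
D_j\le\xi+2e_j+\|(I-V_j)A_j(I-U_{-j})\|_2. \tag{13}
$$
On the event of Step 1, the last term is at most $\beta$. This suffices if $\xi\ge\bar\delta$ or $\sigma_{\min}(A)<C_*\bar\delta$.

**Step 3.** In the remaining case, $\beta\le\sigma_{r_j}(A_j)/2$. Let $\Pi$ project onto the leading $r_j$ right singular functions of $A_j$. Since $A_j\Pi=\mathcal P_{r_j}(A_j)A_j$,
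$$
\sigma_{r_j}(A_j)\,\|\Pi(I-U_{-j})\|_{\rm op}\le\|A_j\Pi(I-U_{-j})\|_{\rm op}\le\beta .
$$
Thus $\|\Pi(I-U_{-j})\|_{\rm op}\le1/2$. Writing $A_j=A_j\Pi+A_j(I-\Pi)$ bounds the last term of (13) by $D_j/2+\xi$. Hence $D_j\le4\xi+4e_j$.

**Step 4.** Given the first two parts of the data, $\widetilde A$ has bias at most $\sum_jD_j$ and integrated variance at most $CR/N$. Outside the event of Step 1 we use $D_j\le L$. Combining these bounds with (12) proves the theorem. $\square$

## D Proof of Theorem 4

**Step 1** (Lower bound). In (11), take $s=0$, $h=\sigma$, $t=\sigma\wedge(c_1\rho)$ and $\omega=(1,\dots,1)$. Then $\zeta_\omega$ is a product of univariate functions. The density is a sum of $r$ product functions that are orthogonal in every variable and have norms at least $\sigma$. It therefore lies in $\mathcal T(\sigma,0)$, and Lemma 2 gives the lower bound $c\{1\wedge(\rho/\sigma)\}$.

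If $\xi>0$, take also $s=\sigma$, $h=(\xi\wedge\delta)/2$ and $t=c_1h$. Projecting any one of $z_2,\dots,z_d$ onto $\operatorname{Span}\{1,g_1,\dots,g_{r-1}\}$ removes the last term of (11) and leaves $1+\sigma\sum_ig_i^{\otimes d}$. Each of these unfoldings thus has $r$-th singular value at least $\sigma$, and Lemma 2 covers the first unfolding. Moreover $\xi(A_{\theta,\omega})\le2h\le\xi$, so the family lies in $\mathcal T(\sigma,\xi)$. Since $t\le c_1\delta\le c_1\rho^2h^{-\kappa}$, Lemma 2 gives the lower bound $c(\xi\wedge\delta)^2/\sigma^2$.

**Step 2** (A pilot estimator). We have $\mathcal T(\sigma,\xi)\subset\mathcal F(\sigma,\xi)$, so Theorem 1 gives the upper bound when $\xi\ge\delta$. Assume $\xi<\delta$. From half of the data we construct $\check A$ with
$$
\mathbb E\|\check A-A\|_2^2\le C(\xi+\rho)^2. \tag{14}
$$
If $\sigma\ge C\delta$, Algorithm 2 does this in polynomial time. Otherwise we use a net.

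The ball of radius $L$ in $W_2^\alpha[0,1]$ has a $\rho$-net in $\mathbf L_2$ of size at most $\exp(C\rho^{-1/\alpha})$ (Birman and Solomjak, 1967). For $A\in\mathcal T(\sigma,\xi)$, this ball contains $A_j\Psi_{j,1},\dots,A_j\Psi_{j,r}$, where the $\Psi_{j,i}$ are the leading right singular functions of $A_j$. Let $P_j'$ project onto the span of their nearest net points. Then $\|(I-P_j')A_j\|_2\le\xi+\sqrt r\rho$.

Thus $A$ lies within $C(\xi+\rho)$ of one of $\exp(C\rho^{-1/\alpha})$ fixed spaces of dimension at most $r^d$. Take a $\rho$-net of the ball of radius $L$ in each space, and then move the centers into $\mathcal T(\sigma,\xi)$. This gives a $C(\xi+\rho)$-net $\mathcal N\subset\mathcal T(\sigma,\xi)$ with $\log|\mathcal N|\le C\rho^{-1/\alpha}=CN\rho^2$.

Let $\mathbb E_n$ denote the empirical mean over this half of the data. Let $\check A$ minimize $\|f\|_2^2-2\mathbb E_nf$ over $\mathcal N$, and let $f_0\in\mathcal N$ be closest to $A$. Then
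$$
\|\check A-A\|_2^2\le\|f_0-A\|_2^2+2\big\{\mathbb E_n(\check A-f_0)-\langle A,\check A-f_0\rangle\big\}.
$$
By Bernstein's inequality and a union bound, with probability at least $1-e^{-x}$ the term in braces is at most $C(\|\check A-f_0\|_2\,\epsilon+\epsilon^2)$, where $\epsilon^2=(x+\log|\mathcal N|)/N$. On this event, $\|\check A-A\|_2^2\le C(\|f_0-A\|_2^2+\epsilon^2)$. Integrating over $x$ proves (14).

**Step 3** (Upper bound). Set $Q=\bigotimes_{j\ge2}\mathcal P_r(\check A_j)$ and $\beta=\|A_1(I-Q)\|_2$. Lemma 7(b), telescoping and (14) give $\mathbb E\beta^2\le C(\xi+\rho)^2$.

Let $\widehat B$ be the sketch of the other half of the data in $\mathcal M_m\otimes\operatorname{Range}(Q)$, with $m=\lceil\rho^{-1/\alpha}\rceil$. As in (12), $\mathbb E\|\widehat B-A_1Q\|_2\le C\rho$. The last assertion of Lemma 6 yields
$$
\mathbb E\|\mathcal P_r(\widehat B)-\mathcal P_r(A_1)\|_2\le C\Big\{\frac\rho\sigma+\frac{(\xi+\rho)^2}{\sigma^2}\Big\}.
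$$
Since the loss is at most $\sqrt{2r}$, this proves the theorem. $\square$

## E Deviation bounds

**Lemma 4.** *Let $A\in\mathcal D$. With probability at least $1-CN^{-2}$, for every $k\le K$,*
$$
\widehat H_k=(A\Delta_k+F_k)(A\Delta_k+F_k)^\top+W_k,
$$
*where $F_k=F_k\Delta_k$, $\|F_k\|_{\rm op}\le Ct_k$ and $\|W_k\|_{\rm op}\le Ct_kh_k$.*

*Proof.* Drop the index $k$, and put $p=\dim\mathcal M_m$, $q=\dim\mathcal W$ and $n=\lfloor N/2\rfloor$. We have $p\asymp t^{-d_1/\alpha}$, $q\asymp h^{-d_2/\alpha}$ and $th^\kappa=\rho^2$. Together with (7), these give
$$
\frac pN\le Ct^2,\qquad\frac{\sqrt{pq}}N\le Cth,\qquad\log N\le Cp,\qquad(t+h)\log^2N\le C. \tag{15}
$$
Let $B=P_{\mathcal M_m}A\Delta$ and $E_a=\widehat B^{(a)}-B$ for $a=1,2$. We view them as $p\times q$ matrices in bases $\phi(x)\in\mathbb R^p$ and $\chi(y)\in\mathbb R^q$ satisfying (5).

**Step 1.** Let $\Gamma$ be a fixed $q\times s$ matrix with $s\le p+q$, and let $\|\Gamma\|_{2,\infty}$ be its largest row norm. The matrix $E_a\Gamma$ is the sum of the centered versions of the independent matrices $n^{-1}\phi(X_i)\chi(Y_i)^\top\Gamma$. By (5), each summand has norm at most $C\sqrt{pq}\,\|\Gamma\|_{2,\infty}/N$. Since $A\le L$, every $p\times s$ matrix $T$ satisfies
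$$
\mathbb E\langle E_a\Gamma,T\rangle^2\le\frac Ln\|T\Gamma^\top\|_2^2\le\frac Ln\|\Gamma\|_{\rm op}^2\|T\|_2^2.
$$
Apply Lemma 5 with $\eta=10\log N$. With probability at least $1-CN^{-8}$,
$$
\|E_a\Gamma\|_{\rm op}\le C\|\Gamma\|_{\rm op}\sqrt{\frac{p+s}N}+C\|\Gamma\|_{2,\infty}\frac{\sqrt{pq}\,\log^2N}{N}. \tag{16}
$$

**Step 2.** If $\Gamma$ has at most $p$ orthonormal columns, the right side of (16) is at most $Ct$, by (15). Let $\Pi$ project onto the row space of $B$. Taking the columns of $\Gamma$ to be a basis of that space gives $\|E_a\Pi\|_{\rm op}\le Ct$. Taking $\Gamma$ to be each coordinate vector in turn gives $\|E_2^\top\|_{2,\infty}\le Ct$.

Next take $\Gamma=I_q$. Since $\sqrt{p/N}\log^2N\le C$, we get $\|E_2\|_{\rm op}\le C\sqrt{(p+q)/N}$.

Finally, condition on $E_2$ and apply (16) to $E_1$ with $\Gamma=E_2^\top$. This gives
$$
\|E_1E_2^\top\|_{\rm op}\le C\frac{\sqrt{p(p+q)}}N+Ct^2h\log^2N\le Cth.
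$$
Over all bands we have used (16) at most $CN^2\log N$ times. All these bounds therefore hold together with the stated probability.

**Step 3.** Put $\bar E=(E_1+E_2)/2$. Since $B\Pi=B$, expanding the product gives
$$
\widehat H=(B+\bar E\Pi)(B+\bar E\Pi)^\top+W,\qquad W=\tfrac12(E_1E_2^\top+E_2E_1^\top)-\bar E\Pi\bar E^\top.
$$
Take $F=B-A\Delta+\bar E\Pi$. The bounds on $F$ and $W$ follow from (4), Step 2 and $t\le Ch$. $\square$

**Lemma 5.** *Let $X$ be a sum of independent centered real $p\times s$ matrices, each of operator norm at most $b$. Suppose that $\mathbb E\langle X,T\rangle^2\le v^2\|T\|_2^2$ for all $T$. For $\eta\ge1$, with probability at least $1-(p+s)e^{-\eta}$,*
$$
\|X\|_{\rm op}\le C\big(v\sqrt{p+s+\eta}+b\eta^2\big).
$$

*Proof.* We use the edge universality bound of Brailovskaya and van Handel (2024, Section 2.2.1). Let $Y$ be a sum of independent centered self-adjoint $D\times D$ matrices of norm at most $b$. Let $Y_G$ be the centered Gaussian matrix with the same covariance. Put
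$$
v_1^2=\|\mathbb EY^2\|_{\rm op},\qquad v_2^2=\sup_{|u|=|w|=1}\mathbb E|\langle u,Yw\rangle|^2.
$$
Their result states that, with probability at least $1-De^{-\eta}$ and for a universal $C$,
$$
\|Y\|_{\rm op}\le\mathbb E\|Y_G\|_{\rm op}+C\big(v_2\eta^{1/2}+b^{1/3}v_1^{2/3}\eta^{2/3}+b\eta\big).
$$
Apply this to $Y=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$, for which $v_1\le v\sqrt{p+s}$ and $v_2\le v$.

The covariance of the entries of $X$ is at most $v^2I$. Adding an independent centered Gaussian matrix therefore turns the Gaussian version of $X$ into a matrix with independent $N(0,v^2)$ entries. Jensen's inequality and the standard Gaussian norm bound give $\mathbb E\|Y_G\|_{\rm op}\le v(\sqrt p+\sqrt s)$. Finally, $b^{1/3}v_1^{2/3}\eta^{2/3}\le v_1+b\eta^2$. $\square$

## F Perturbation bounds

We use the Wedin and Davis–Kahan theorems (see Chen et al., 2021, Chapter 2) in the following forms, which extend from matrices to compact operators by finite-rank approximation. For compact $B,B'$ and compact self-adjoint $G\succeq0$ and $G'$,
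$$
\|\mathcal P_r(B')-\mathcal P_r(B)\|_{\rm op}\le\frac{C\|B'-B\|_{\rm op}}{\sigma_r(B)-\sigma_{r+1}(B)},\qquad
\|\mathcal E_r(G')-\mathcal E_r(G)\|_{\rm op}\le\frac{C\|G'-G\|_{\rm op}}{\lambda_r(G)-\lambda_{r+1}(G)}. \tag{17}
$$

**Lemma 6.** *Suppose that $\sigma_r(A)\ge\sigma$ and $\sigma_{r+1}(A)\le\tau\le\sigma/2$. Let $Q$ be a projection with $\|A(I-Q)\|_{\rm op}\le\beta$, and let $G=(AQ+F)(AQ+F)^\top+W$, with $F,W$ compact and $W$ self-adjoint. If $\beta\le\sigma/16$, then*
$$
\|\mathcal E_r(G)-\mathcal P_r(A)\|_{\rm op}\le C\Big\{\frac{(\tau\wedge\beta)\beta}{\sigma^2}+\frac{\|F\|_{\rm op}}\sigma+\frac{\|W\|_{\rm op}}{\sigma^2}\Big\}.
$$
*For arbitrary $\beta$, the bound holds with $\beta^2$ in place of $(\tau\wedge\beta)\beta$.*

*Proof.* The left side is at most one, so we may assume that $\beta$ and $\|F\|_{\rm op}$ are at most $\sigma/16$. Put $P=\mathcal P_r(A)$, $P^\perp=I-P$ and $S=AQA^\top$.

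The operator $S_0=PSP+P^\perp SP^\perp$ is at least $\sigma^2-\beta^2$ on the range of $P$ and at most $\tau^2$ on its complement. Hence $\mathcal E_r(S_0)=P$, with an eigenvalue gap of at least $\sigma^2/2$. Since $P^\perp AA^\top P=0$,
$$
\|S-S_0\|_{\rm op}=\|P^\perp A(I-Q)A^\top P\|_{\rm op}\le(\tau\wedge\beta)\beta.
$$
By (17), the distance from $P$ to $\mathcal P_r(AQ)=\mathcal E_r(S)$ is bounded by the first term.

Both $AQ$ and $AQ+F$ have $r$-th singular value at least $14\sigma/16$ and $(r+1)$-th singular value at most $9\sigma/16$. Apply (17) to pass from $AQ$ to $AQ+F$, and again to pass from $(AQ+F)(AQ+F)^\top$ to $G$. This gives the other two terms. $\square$

**Lemma 7.** *Suppose that $\|(I-\mathcal P_r(A))A\|_2\le\xi$, and let $F,W,B$ be Hilbert–Schmidt operators with $W$ self-adjoint.*

**(a)** *If $G=(A+F)(A+F)^\top+W$, then*
$$
\|(I-\mathcal E_r(G))A\|_2\le2\xi+2\sqrt r\,\|F\|_{\rm op}+\sqrt{2r\|W\|_{\rm op}}.
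$$

**(b)** *For every projection $Q$,*
$$
\|(I-\mathcal P_r(B))AQ\|_2\le\xi+2\|B-AQ\|_2.
$$

*Proof.* Put $P=\mathcal P_r(A)$.

For (a), let $P'=\mathcal E_r(G)$, and let $T$ project onto the sum of the ranges of $P$ and $P'$. Ky Fan's principle gives $\operatorname{Tr}(P'G)\ge\operatorname{Tr}(PG)$. Hence
$$
\|(T-P')(A+F)\|_2^2\le\|(T-P)(A+F)\|_2^2+2r\|W\|_{\rm op}.
$$
The projections $T-P$ and $T-P'$ have rank at most $r$. Both $\|(T-P)A\|_2$ and $\|(I-T)A\|_2$ are at most $\xi$. The triangle inequality now gives the claim.

For (b), put $e=\|B-AQ\|_2$. By the Eckart–Young theorem,
$$
\|(I-\mathcal P_r(B))AQ\|_2\le\|(I-\mathcal P_r(B))B\|_2+e\le\|(I-P)B\|_2+e\le\xi+2e.\qquad\square
$$
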